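# Quickest Detection of a Speed-Limited Anomaly With Unlabeled Samples: Optimal Rates and Fractional Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives unlabeled samples from $n$ sensors and must detect an anomaly that affects one sensor at a time. Asymptotically optimal algorithms are known when the anomaly is static and when it moves arbitrarily. This paper treats the cases in between. The anomaly walks on a fixed connected undirected graph of sensor types and waits at least $L$ steps between moves. The alphabet is finite and the pre-change distributions have full support.

For $L\ge2$, the minimax delay under a false alarm constraint $\gamma$ is determined up to constant factors by a finite-dimensional variational formula. For large $n$ and $\gamma\ge n^3$, it has order $n(1+n/L)^{\theta}\log\gamma$, where $\theta\in[0,1]$ is rational. The same holds for $L=1$ whenever $\theta<1$. A path of three types can give the delay $n^{5/3}\log\gamma$. No exponent of $n$ lies strictly between $1$ and $5/3$ or between $5/3$ and $17/9$, and infinitely many exponents occur below $2$.

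## I. Introduction

Sensors may report without identifiers in order to save energy or to protect privacy. The fusion center then learns only the histogram of the reports at each time. One anomalous sensor shifts this histogram by a bounded amount, while the other sensors produce fluctuations of order $\sqrt n$. Detection therefore requires accumulating weak evidence over many steps. A moving anomaly can obstruct this by alternating between sensors whose shifts cancel.

Sun and Zou [1] formulated quickest anomaly detection with unlabeled samples and solved two cases asymptotically in the false alarm constraint $\gamma$. For a static anomaly, the optimal delay is about $\log\gamma/I^*$. For an anomaly that can jump anywhere at every step, it is about $\log\gamma/I_{\beta^*}$. Here $I^*\ge I_{\beta^*}$ are Kullback–Leibler (KL) numbers.

An intruder or a vehicle fits neither case. It needs time to leave a region, and it can only enter a neighboring one. We determine how far these restrictions allow the bound for the dynamic case to be improved in a large network.

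### A. Contributions and Major Challenges

We work with a finite alphabet, full-support pre-change distributions and a fixed number of sensor types. The anomaly moves along a connected undirected graph on the types, with at least $L$ steps between moves. Our delay bounds hold up to constant factors.

The first part of the paper defines a time scale $D$ through a minimization over distributions on the graph. We prove a universal lower bound of order $D\log(1+\gamma/D)$, up to an additive constant. For $L\ge2$, we attain it uniformly in $n$, $L$ and $\gamma$, using a cumulative sum (CuSum) algorithm based on autocorrelations. For $L=1$, we attain it whenever $D$ is at most a small multiple of $n^2$.

The major challenge is that a trajectory can have arbitrary memory and can cancel its own signal on many time scales at once. We show that a single cut functional of its occupation distribution controls all of these scales, and that a reversible Markov chain is least favorable up to a constant.

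The second part shows that $D$ has order $n(1+n/L)^\theta$ with $\theta$ rational. A vertex-deletion procedure assigns a depth $m$ to the network, and

$$1-\frac1{3^{m}}\ \le\ \theta\ \le\ 1-\frac{3}{2\cdot4^m+1}.$$

Path graphs attain both bounds at every finite depth. For fixed $L$, the exponent of $n$ can thus be $1,\ 5/3,\ 17/9,\ 21/11,\ 53/27,\ 85/43$ and infinitely many other values.

Whenever $\theta>0$, the coefficient $1/I_{\beta^*}$ of [1] is at least of order $n^2$, and it can be infinite. In one example, deleting a single edge turns a problem with $I_{\beta^*}=0$ into one with delay of order $n^{5/3}\log\gamma$.

### B. Related Work

The closest work is [1], whose model and criterion we adopt. Mixtures over unknown labels were shown to be optimal for hypothesis testing in [2] and for changes that affect all sensors in [3].

With labeled samples, moving anomalies were studied under an arbitrary worst-case trajectory in [4] and under a Markov trajectory in [5]. Error exponents for detecting a random walk with a known law appear in [6], [7]. Unknown paths in large labeled graphs were considered in [8], [9], the latter with quadratic statistics. In our setting the graph is fixed, the samples are unlabeled and the trajectory is adversarial. The difficulty comes from cancellation between types. We know of no earlier delay characterization in this setting.

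The divergence caused by one changed sample among $n$ shuffled samples has been studied in differential privacy. Shvets [10] gives sharp expansions of order $1/n$ for two input distributions. Our Lemma 3 is a cruder single-step bound for $K$ types, proved with the blanket decomposition of [11].

Several other tools are borrowed. Quadratic detectors were constructed by convex optimization in [12]. Our eigenvalue perturbation argument is in the style of [13], and our change of measure follows [14]. The deletion procedure is a form of facial reduction, which also produces fractional exponents in the error bounds of [15].

## II. Problem Formulation

There are $K\ge2$ types, indexed by $\mathcal K=\{1,\dots,K\}$. Type $k$ has $n_k\ge1$ sensors, and $n=\sum_kn_k$. A sensor of type $k$ samples from $p_{1,k}$ while it is affected and from $p_{0,k}$ otherwise. These are known distributions on a finite alphabet $\mathcal X$. Different types may share a distribution.

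We call $v_k=p_{1,k}-p_{0,k}\in\mathbb R^{\mathcal X}$ the *signature* of type $k$. Its Euclidean norm satisfies $|v_k|\le\sqrt2$. We assume that for some $\rho>0$,

$$p_{0,k}(y)\ge\rho\quad\text{and}\quad|v_k|\ge\rho\qquad\text{for all }k\in\mathcal K,\ y\in\mathcal X .$$

From an unknown time $\nu$ on, one sensor of type $S[t]$ is affected at time $t$. Samples are independent across sensors and times. The fusion center receives the $n$ samples $X^n[t]$ in an unknown order, which may change with $t$. Let $\Omega$ denote the sequence of these orders.

Let $G$ be a connected undirected graph on $\mathcal K$, with adjacency written $k\sim l$, and let $L\ge1$ be an integer. A *move* is a time $t>\nu$ with $S[t]\ne S[t-1]$. A finite or infinite trajectory is *admissible* if every move follows an edge of $G$ and any two moves are at least $L$ steps apart. Motion among the sensors of one type is unrestricted. The complete graph with $L=1$ gives the dynamic model of [1].

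Following [1], [16], the worst-case average detection delay and the worst-case average run length of a stopping time $\tau$ are

$$\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\ \sup_{\boldsymbol S\text{ admissible}}\ \sup_\Omega\ \operatorname{esssup}\,\mathbb E^{\boldsymbol S,\nu}_\Omega\big[(\tau-\nu)^+\mid X^n[1],\dots,X^n[\nu-1]\big],$$

$$\mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$

For $\gamma\ge1$, we study

$$\mathrm{WADD}^*=\inf_{\tau:\ \mathrm{WARL}(\tau)\ge\gamma}\mathrm{WADD}(\tau).$$

Let $\widetilde{\mathbb P}_0$ be the law of $X^n[t]$ under a uniformly random order when there is no anomaly. Let $\widetilde{\mathbb P}^k$ be the corresponding law when type $k$ is affected. The number $I_{\beta^*}$ of [1] is the minimum of $\mathrm{KL}(\sum_k\beta_k\widetilde{\mathbb P}^k\,\|\,\widetilde{\mathbb P}_0)$ over probability vectors $\beta$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In Section III and Appendices A–D, all constants depend only on $K$, $|\mathcal X|$ and $\rho$. Elsewhere they may also depend on $G$ and the signatures. They never depend on $n_1,\dots,n_K$, $L$ or $\gamma$.

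## III. Speed-Limited Anomaly

For nonnegative weights $\pi$ on $\mathcal K$ and a set $A\subseteq\mathcal K$, let

$$\pi(A)=\sum_{k\in A}\pi_k,\qquad v_\pi(A)=\sum_{k\in A}\pi_kv_k,\qquad \Phi_\pi(A)=\sum_{k\in A,\ l\notin A,\ k\sim l}\min\{\pi_k,\pi_l\}.$$

For strictly positive probability vectors $\pi$ and for $0<x\le1$, define

$$B(\pi)=\max_{\emptyset\ne A\subsetneq\mathcal K}\frac{|v_\pi(A)|^4}{\pi(A)\,\Phi_\pi(A)},\qquad \psi(x)=\inf_\pi\Big\{|v_\pi(\mathcal K)|^2+xB(\pi)\Big\}.\tag{1}$$

The time scale of the problem is

$$D=\frac n{\psi(x)},\qquad\text{where }x=\frac{\min\{L,n\}}n .$$

Lemma 2 in Appendix A shows that $x\lesssim\psi(x)\lesssim1$, so $n\lesssim D\lesssim n^2$.

Formula (1) has the following interpretation. An anomaly that spends a fraction $\pi_k$ of its time at type $k$ shifts the average histogram by $v_\pi(\mathcal K)$, which gives the first term. It can leave a set $A$ only at a rate of order $\Phi_\pi(A)/L$. The signal collected inside $A$ therefore persists and creates autocorrelation, which gives the second term.

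### A. Universal Lower Bound on WADD

**Theorem 1.** *There is a constant $c>0$ such that for all $n$, $L\ge1$ and $\gamma\ge1$,*

$$\mathrm{WADD}^*\ \ge\ cD\log(1+\gamma/D)-1 .$$

The proof is given in Appendix B. The anomaly follows a Metropolis chain whose stationary law nearly attains (1), and it takes one step of the chain every $L$ time steps. This chain may mix slowly. The main point is that $B(\pi)$ bounds the signal carried by each of its slow eigenfunctions.

### B. Autocorrelation CuSum Algorithm

Let $Y[t]\in\mathbb R^{\mathcal X}$ be the vector of symbol counts of $X^n[t]$ minus $\sum_kn_kp_{0,k}$. Its law does not depend on $\Omega$. Its mean is $0$ before the change and $v_{S[t]}$ afterwards.

Fix a window length $T>2n$. For vectors $y_1,\dots,y_T$, with indices read modulo $T$, define

$$F(y_1,\dots,y_T)=\bigg(\frac1T\sum_{t=1}^Ty_t,\ \ \Big(\frac1{T\sqrt n}\sum_{t=1}^T\langle y_t,y_{t+h}\rangle\Big)_{h=1}^n\bigg).$$

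For an admissible $s\in\mathcal K^T$, put $f(s)=F(v_{s_1},\dots,v_{s_T})$. Let $f^*$ be the point of smallest norm in the convex hull of these vectors. It plays the role that $\beta^*$ plays in [1].

Our upper bounds assume that

$$L\ge2,\qquad\text{or}\qquad L=1\ \text{ and }\ \psi(1/n)\ge C_0/n,\tag{2}$$

where $C_0$ is a constant fixed in Appendix C.

**Lemma 1.** *Assume (2), and let $T>\max\{2n,32/\rho^2\}$. Then $|f^*|^2\gtrsim\psi(x)$, with a constant independent of $T$.*

The proof is given in Appendix C. The lemma says that no random admissible trajectory, whatever its memory, can make both its mean and its autocorrelations substantially smaller than (1) allows.

Take $T=\lceil C_1D\rceil$ for a large constant $C_1$, and compute in the $j$-th window

$$Z_j=\frac{\big\langle f^*,\,F(Y[(j-1)T+1],\dots,Y[jT])\big\rangle}{|f^*|^2}.$$

Let $\xi_j=1$ if $Z_j\ge1/2$, and $\xi_j=-1$ otherwise. The autocorrelation CuSum algorithm is

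$$W[0]=0,\qquad W[j]=(W[j-1]+\xi_j)^+,\qquad \tau_A=T\cdot\inf\{j:W[j]\ge b\}.$$

Given $f^*$, it uses $O(n|\mathcal X|)$ operations per time step on average. We make no efficiency claim for the offline computation of $f^*$.

**Theorem 2.** *Assume (2), and let $b=\lceil\log_7(1+\gamma/T)\rceil$. Then 1) $\mathrm{WARL}(\tau_A)\ge\gamma$; and 2) if $\gamma\ge D$, then $\mathrm{WADD}(\tau_A)\lesssim D\log(1+\gamma/D)$.*

The proof is given in Appendix D. The two bounds together determine the optimal delay.

**Theorem 3.** *There are constants $c,C>0$ such that, under (2) and for all $\gamma\ge1$,*

$$cD\log(1+\gamma/D)-1\ \le\ \mathrm{WADD}^*\ \le\ CD\log(1+\gamma/D).$$

*Proof.* Theorem 1 gives the lower bound, and Theorem 2 gives the upper bound for $\gamma\ge D$. If $\gamma<D$, the rule $\tau=\lceil\gamma\rceil$ has delay at most $\gamma\le D\log_2(1+\gamma/D)$. ∎

A restriction such as (2) is necessary. Section V contains a network with $L=1$ and $I_{\beta^*}=0$.

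## IV. The Delay Exponent

We now fix $G$ and the distributions and let the network grow.

**Theorem 4.** *There is a rational $\theta\in[0,1]$, depending only on $G$ and the signatures, such that $\psi(x)\asymp x^\theta$ on $(0,1]$. If $L\ge2$ or $\theta<1$, then for all sufficiently large $n$ and all $\gamma\ge n^3$,*

$$\mathrm{WADD}^*\asymp n\,(1+n/L)^\theta\log\gamma .$$

*If $L=1$ and $\theta=1$, the lower bound still holds.*

*Proof.* By the Tarski–Seidenberg theorem, (1) defines a semialgebraic function of $x$. A positive semialgebraic function equals $(a+o(1))x^\theta$ as $x\downarrow0$, for some $a>0$ and some rational $\theta$ [17, Chs. 2–3]. The bounds $x\lesssim\psi(x)\lesssim1$ give $\theta\in[0,1]$ and extend the comparison to $(0,1]$.

If $\theta<1$, then (2) holds for large $n$. Since $n\lesssim D\lesssim n^2$, we have $\log(1+\gamma/D)\asymp\log\gamma$ for $\gamma\ge n^3$. Now apply Theorems 1 and 3. ∎

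To locate $\theta$, we repeatedly delete the types whose signatures cannot be cancelled within their connected component. Let $V_0=\mathcal K$. A type $k\in V_j$ belongs to $V_{j+1}$ if there are nonnegative weights $a_l$ on its component in the induced graph $G[V_j]$ such that

$$a_k>0\qquad\text{and}\qquad\sum_la_lv_l=0 .$$

The *depth* of the network is $m=\sup\{j:V_j\ne\emptyset\}$. It can be computed by linear programming.

We have $m=0$ exactly when the origin lies outside the convex hull of the signatures. We have $m=\infty$ exactly when some nonempty connected set of types carries strictly positive weights with $\sum_la_lv_l=0$. Indeed, such a set survives every round. Conversely, if the sets $V_j$ stabilize at a nonempty set, each of its components carries such weights.

**Theorem 5.** *If $m=\infty$, then $\theta=1$. Otherwise $m\le|\mathcal X|-2$ and*

$$1-\frac1{3^m}\ \le\ \theta\ \le\ 1-\frac3{2\cdot4^m+1}.\tag{3}$$

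The proof is given in Appendix E. For fixed $L$, Theorems 4 and 5 give the following exponents of $n$.

| Depth $m$ | $0$ | $1$ | $2$ | $3$ | $\infty$ (with $L\ge2$) |
|---|---|---|---|---|---|
| Exponent $1+\theta$ | $1$ | $5/3$ | in $[17/9,\,21/11]$ | in $[53/27,\,85/43]$ | $2$ |

In particular, binary sensors have $\theta\in\{0,1\}$, and ternary sensors have $\theta\in\{0,2/3,1\}$.

These results measure the possible improvement over [1]. If $m=0$, speed limits change the delay of a large network by at most a constant factor. If $m\ge1$, choose a probability vector $\beta$ with $\sum_k\beta_kv_k=0$. Lemma 3 and the inequality $\mathrm{KL}\le\chi^2$ give $I_{\beta^*}\lesssim n^{-2}$. Under (2) and for $L\le n$, the optimal coefficient of $\log\gamma$ is therefore smaller than $1/I_{\beta^*}$ by a factor of order at least $n^{1-\theta}L^\theta$.

Fractional exponents are a critical phenomenon, since they require the origin to lie on the relative boundary of the convex hull of the signatures. At finite $n$, exact criticality is not needed. Theorem 3 is uniform in the distributions, and by Lemma 2 the order of $D$ is unchanged when the signatures are perturbed by a small multiple of $x^{\theta/2}$.

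## V. Examples

Let $|\mathcal X|=m+2$, and choose any full-support pre-change distributions. Let $e_0,\dots,e_m\in\mathbb R^{\mathcal X}$ be linearly independent vectors with zero coordinate sum, small enough that every $p_{0,k}\pm e_j$ is a distribution. We describe a path graph by listing its signatures in order.

**Theorem 6.** *Both bounds in (3) are attained for every $m\ge1$.*

*1) The path $(e_0,\ e_1,-e_0,\ e_2,-e_1,\ \dots,\ e_m,-e_{m-1})$ has depth $m$ and $\theta=1-3^{-m}$.*

*2) Let $H_0^\pm=(\pm e_0)$ and $H_j^\pm=(H_{j-1}^+,\ \pm e_j,\ H_{j-1}^-)$. The path $H_m^+$ has depth $m$ and $\theta=1-3/(2\cdot4^m+1)$.*

The proof is given in Appendix F.

For a concrete case with $m=1$, let all sensors be uniform on three symbols before the change, and let

$$p_{1,1}=\big(\tfrac12,\tfrac16,\tfrac13\big),\qquad p_{1,2}=\big(\tfrac14,\tfrac14,\tfrac12\big),\qquad p_{1,3}=\big(\tfrac16,\tfrac12,\tfrac13\big).$$

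Types 1 and 3 cancel, and type 2 cannot be cancelled. For large $n$ and $\gamma\ge n^3$, we obtain the following.

| Motion of the anomaly | Optimal delay |
|---|---|
| Any connected graph, $L\ge n$ | order $n\log\gamma$ |
| Path 1–2–3, $1\le L\le n$ | order $n^{5/3}L^{-2/3}\log\gamma$ |
| Triangle, $2\le L\le n$ | order $n^2L^{-1}\log\gamma$ |
| Triangle, $L=1$ (the model of [1]) | undetectable: $I_{\beta^*}=0$ |

The last row holds because $(\widetilde{\mathbb P}^1+\widetilde{\mathbb P}^3)/2=\widetilde{\mathbb P}_0$.

The exponent $5/3$ has a simple heuristic explanation. Let $L=1$, and let the anomaly cross the path at rate $\varepsilon$. Its visits to type 2 leave a mean shift that gives information of order $\varepsilon^2/n$ per step. Its stays at the two ends create correlations at about $1/\varepsilon$ lags, which give information of order $1/(\varepsilon n^2)$. The two contributions balance at $\varepsilon=n^{-1/3}$.

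## VI. Conclusion

For finite alphabets and full-support pre-change distributions, we determined the order of the optimal delay for detecting a speed-limited anomaly from unlabeled samples. Means and autocorrelations of the histogram suffice to attain it. The delay exponent depends jointly on the graph and on the convex geometry of the signatures. Its possible values have gaps and accumulate at $2$.

We did not determine the leading constants, or which rational exponents occur inside the intervals (3). For $L=1$ and $\theta=1$, we proved only the lower bound.

## Appendix A: Auxiliary Lemmas

**Lemma 2.** *1) We have $B(\pi)\gtrsim1$ and $x\lesssim\psi(x)\lesssim1$.*

*2) Let $\pi$ be a probability vector, possibly with zero entries. For $0<\varepsilon\le1$, put $\pi^\varepsilon_k=(\pi_k+\varepsilon)/(1+K\varepsilon)$. Then*

$$|v_{\pi^\varepsilon}(\mathcal K)|\lesssim|v_\pi(\mathcal K)|+\varepsilon,\qquad B(\pi^\varepsilon)\lesssim\varepsilon^2+\max_{\emptyset\neq A\subsetneq\mathcal K}\frac{|v_\pi(A)|^4}{(\pi(A)+\varepsilon)(\Phi_\pi(A)+\varepsilon)} .$$

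*3) If $\psi'$ is defined from signatures with $|v_k'-v_k|\le\varepsilon\le1$, then $\psi'(x)\lesssim\psi(x)+\varepsilon^2$.*

*Proof.* A singleton $A=\{k\}$ with $\pi_k\ge1/K$ gives $B(\pi)\ge\rho^4/K^3$. The uniform $\pi$ gives $\psi(x)\lesssim1$. This proves 1).

Since $G$ is connected, every nonempty proper set $A$ has an outgoing edge. Hence $\pi^\varepsilon(A)\gtrsim\pi(A)+\varepsilon$ and $\Phi_{\pi^\varepsilon}(A)\gtrsim\Phi_\pi(A)+\varepsilon$. Also $|v_{\pi^\varepsilon}(A)|\lesssim|v_\pi(A)|+\varepsilon$ for every $A$. This proves 2). The last inequality remains true with $v'$ on the left, which proves 3). ∎

Let $\Lambda_k=\widetilde{\mathbb P}^k/\widetilde{\mathbb P}_0$.

**Lemma 3.** *For every $a\in\mathbb R^K$,*

$$\Big\|\sum_ka_k(\Lambda_k-1)\Big\|_{L^2(\widetilde{\mathbb P}_0)}\lesssim\frac{|\sum_ka_kv_k|}{\sqrt n}+\frac{\|a\|_1}n .$$

*Proof.* Each $\Lambda_k$ is a symmetric function of the samples. It therefore suffices to bound the inner product with a symmetric function $u$ satisfying $\widetilde{\mathbb E}_0u^2=1$.

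Let $J$ be a set of $j\in\{1,2\}$ sensors. Write $u_J(b_1,\dots,b_j)$ for the integral of $u$ against the product of the signed measures $b_1,\dots,b_j$ and the pre-change laws of the sensors outside $J$. Choose one sensor $i_k$ of each type $k$. By the symmetry of $u$, the inner product equals

$$\sum_ka_ku_{\{i_k\}}(v_k)=u_{\{i_1\}}\Big(\sum_ka_kv_k\Big)+\sum_{k\ne1}a_k\,u_{\{i_1,i_k\}}(v_k,\ p_{0,1}-p_{0,k}).$$

It remains to show that $|u_J(b_1,\dots,b_j)|\lesssim n^{-j/2}\prod_i|b_i|$ when every $b_i$ has total mass zero.

Let $\mu$ be the uniform distribution on $\mathcal X$. Since $p_{0,k}\ge\rho\mu$, each sensor outside $J$ can be generated by sampling from $\mu$ with probability $\rho$ and from a residual distribution otherwise. Let the sensors in $J$ sample from $\mu$. Under the resulting law, $\mathbb Eu^2\le\rho^{-j}$.

Condition on which sensors use $\mu$ and on the values of all the others. Then $u$ is a symmetric function of $M+j$ independent uniform variables $U_t$, where $M\sim\mathrm{Bin}(n-j,\rho)$. Let $H$ be the average of $\prod_i(b_i/\mu)(U_{t_i})$ over all tuples of distinct indices $t_1,\dots,t_j$. By symmetry, $u_J(b_1,\dots,b_j)=\mathbb E[uH]$.

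The factors have mean zero, so terms with different index sets are orthogonal. Therefore

$$\mathbb EH^2\le\mathbb E\bigg[\binom{M+j}j^{-1}\bigg]\prod_i\big(|\mathcal X|\,|b_i|^2\big)\le\rho^{-j}\binom nj^{-1}\prod_i\big(|\mathcal X|\,|b_i|^2\big).$$

The last step uses $\binom nj\binom{n-j}r=\binom n{r+j}\binom{r+j}j$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

Let the orders of the samples be independent and uniformly random. We construct a random admissible trajectory for which the law $Q_N$ of the first $N$ post-change data vectors satisfies

$$\widetilde{\mathbb E}_0\Big[\big(Q_N/\widetilde{\mathbb P}_0^{\otimes N}\big)^2\Big]\le C_2\,e^{C_2N/D}\qquad\text{for all }N\ge1,\tag{4}$$

with a constant $C_2\ge1$.

Let $x_0<1$ be a small constant, chosen in Step 3. If $x>x_0$, take a static anomaly. By Lemma 3, the left side of (4) is at most $(1+C/n)^N$. Since $\psi(x)\gtrsim x_0$, we have $1/n\lesssim1/D$, and (4) follows. In Steps 1–3, assume that $x=L/n\le x_0$.

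**Step 1: A reversible walk.** Apply Lemma 2 with $\varepsilon=\sqrt x$ to a near-minimizer of (1). This gives a vector $\pi$ such that, with $B=B(\pi)$,

$$\min_k\pi_k\gtrsim\sqrt x,\qquad|v_\pi(\mathcal K)|^2+xB\lesssim\psi(x).$$

Define a Markov kernel by $\pi_kP(k,l)=\min\{\pi_k,\pi_l\}/(2K)$ for $k\sim l$, with the remaining mass on the diagonal. It is reversible, and $P(k,k)\ge1/2$. Let $\phi_0=1,\phi_1,\dots,\phi_{K-1}$ be an orthonormal eigenbasis in $L^2(\pi)$, with eigenvalues $1-g_i\in[0,1]$. Then

$$g_i=\frac1{2K}\sum_{\text{edges }\{k,l\}}\min\{\pi_k,\pi_l\}\,(\phi_i(k)-\phi_i(l))^2 .$$

We claim that for $i\ge1$,

$$g_i\gtrsim\sqrt x,\qquad\Big|\sum_k\pi_k\phi_i(k)v_k\Big|\lesssim(Bg_i)^{1/4}.\tag{5}$$

The function $\phi_i$ takes both signs, and $\max|\phi_i|\ge1$. It therefore changes by at least $1/K$ across some edge. This proves the first bound.

For the second bound, write

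$$\sum_k\pi_k\phi_i(k)v_k=\int_0^\infty\big[v_\pi(\{\phi_i>t\})-v_\pi(\{\phi_i<-t\})\big]\,dt .$$

This is a sum of at most $K$ terms $\pm\Delta\,v_\pi(A)$. Here $A$ is a nonempty proper level set, and $\Delta$ is the length of the interval of $t$ on which it occurs. We have $|\phi_i|\ge\Delta$ on $A$, and $\phi_i$ changes by at least $\Delta$ across every edge leaving $A$. Hence $\Delta^2\pi(A)\le1$ and $\Delta^2\Phi_\pi(A)\le2Kg_i$. It follows that $\Delta^4|v_\pi(A)|^4\le2KBg_i$, which proves (5).

Run the chain from $\pi$, and let the anomaly spend $L$ time steps at each successive state. This trajectory is admissible.

**Step 2: Block likelihood ratios.** In $L^2(\widetilde{\mathbb P}_0^{\otimes L})$, let

$$U_k=\prod_{t=1}^L\Lambda_k(X^n[t])-1,\qquad q(k,l)=\langle U_k,U_l\rangle .$$

Lemma 3 gives $\chi_k:=\|\Lambda_k-1\|^2\lesssim1/n$. The function $U_k$ is the sum of $\sum_t(\Lambda_k(X^n[t])-1)$ and a remainder of squared norm $(1+\chi_k)^L-1-L\chi_k\lesssim x^2$. Using Lemma 3 again, we get

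$$\Big\|\sum_ka_kU_k\Big\|^2\lesssim x\Big|\sum_ka_kv_k\Big|^2+x^2\|a\|_1^2 .$$

In particular, $\max|q|\lesssim x$.

Put $w_i=\sum_k\pi_k\phi_i(k)U_k$, and note that $\sum_k\pi_k|\phi_i(k)|\le1$. From (5) and $B\gtrsim1$, we obtain, for $i\ge1$,

$$\|w_0\|^2\lesssim x\psi(x),\qquad\|w_i\|^2\lesssim x\sqrt{Bg_i},\qquad\|w_i\|^2\lesssim x\lesssim g_i .$$

The kernel $P_2=P\otimes P$ has eigenfunctions $\phi_i\otimes\phi_j$. Their gaps satisfy $g_{ij}=1-(1-g_i)(1-g_j)\ge\max\{g_i,g_j\}$. The coefficient of $q$ along $\phi_i\otimes\phi_j$ is $\langle w_i,w_j\rangle$. Consequently,

$$\Sigma:=\sum_{(i,j)\ne(0,0)}\frac{\langle w_i,w_j\rangle^2}{g_{ij}}\le2\|w_0\|^2\sum_{i\ge1}\frac{\|w_i\|^2}{g_i}+\Big(\sum_{i\ge1}\frac{\|w_i\|^2}{\sqrt{g_i}}\Big)^2\lesssim x\psi(x)+x^2B\lesssim x\psi(x).$$

**Step 3: The second moment.** Let $\zeta$ and $\zeta'$ be independent copies of the stationary chain. For $N=rL$, the left side of (4) equals

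$$\mathbb E\prod_{i=1}^r\big(1+q(\zeta_i,\zeta_i')\big)=\langle1,\mathcal A^r1\rangle,\qquad\mathcal A=P_2^{1/2}(1+q)P_2^{1/2}.$$

The inner product is that of $L^2(\pi\otimes\pi)$, and $1+q\ge0$ acts by multiplication. Thus $\mathcal A$ is positive semidefinite.

Since $\max|q|\lesssim x$ and $g_i\gtrsim\sqrt x$, we can choose $x_0$ so that $\max|q|\le\frac12\min_{i\ge1}g_i$. Write a unit vector as $a+u$, with $a$ constant and $u$ of mean zero. Put $\mathcal E=\langle u,(I-P_2)u\rangle$ and $\bar u=P_2^{1/2}u$. Then

$$\begin{aligned}\langle a+u,\mathcal A(a+u)\rangle&=1-\mathcal E+a^2\|w_0\|^2+2a\langle q,\bar u\rangle+\langle\bar u,q\bar u\rangle\\&\le1-\mathcal E+\|w_0\|^2+2\sqrt{\Sigma\mathcal E}+\mathcal E/2\\&\le1+\|w_0\|^2+2\Sigma .\end{aligned}$$

Hence $\|\mathcal A\|\le1+Cx\psi(x)=1+CL/D$. By Jensen's inequality, the second moment is nondecreasing in $N$. Taking $r=\lceil N/L\rceil$ and using $L\lesssim D$ proves (4).

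**Step 4: Change of measure.** Let $\mathrm{WARL}(\tau)\ge\gamma$. Averaging over the orders gives $\widetilde{\mathbb E}^\infty\tau\ge\gamma$. Put

$$y=\gamma/D,\qquad N=\Big\lfloor\frac{D\log(1+y)}{4C_2}\Big\rfloor<\gamma .$$

It suffices to prove $\mathrm{WADD}(\tau)\ge N/2$, and we may assume $N\ge1$.

There is a $\nu$ with $\widetilde{\mathbb P}^\infty(\tau\ge\nu)>0$ and $\widetilde{\mathbb P}^\infty(\tau<\nu+N\mid\tau\ge\nu)\le N/\gamma$. Otherwise we would have $\widetilde{\mathbb E}^\infty\tau<N\sum_{j\ge0}(1-N/\gamma)^j=\gamma$.

Start the random trajectory at this $\nu$, independently of the past, and call the resulting law $\mathbb Q$. We use the Cauchy–Schwarz inequality, (4), and the bound $\log(1+y)\le y/\sqrt{1+y}$ to get

$$\mathbb Q(\tau<\nu+N\mid\tau\ge\nu)^2\le C_2e^{C_2N/D}\,\frac N\gamma\le\frac{(1+y)^{1/4}\log(1+y)}{4y}\le\frac14 .$$

For each fixed admissible trajectory and each $\Omega$, we have $\mathbb E[(\tau-\nu)^+]\le\mathrm{WADD}(\tau)\,\mathbb P(\tau\ge\nu)$. Averaging gives the same inequality under $\mathbb Q$. Therefore $\mathrm{WADD}(\tau)\ge N/2$. ∎

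## Appendix C: Proof of Lemma 1

Decreasing $L$ enlarges the admissible class, so we may assume $L\le n$. Since $n\ge2$, this preserves (2).

Write $f^*=\mathbb Ef(s)$ for a random admissible $s\in\mathcal K^T$. Rotate $s$ by an independent uniform cyclic shift. The result is a stationary sequence $(S_t)$ indexed modulo $T$. Let $\pi$ be the law of $S_0$, and put

$$R_h=\mathbb E\langle v_{S_0},v_{S_h}\rangle,\qquad\Gamma=\sum_{|h|\le n}R_h^2 .$$

Then $|f^*|^2=|v_\pi(\mathcal K)|^2+n^{-1}\sum_{h=1}^nR_h^2$.

**Step 1: Crossing rates.** Fix a nonempty proper set $A$. Let $I_t=\mathbf 1\{S_t\in A\}$ and $\lambda=\mathbb P(I_0\ne I_1)+1/n$.

Suppose that type $k$ occurs $N_k$ times in $s$. All maximal constant runs except the first and the last have length at least $L$. So type $k$ has at most $N_k/L+2$ runs, and an edge $\{k,l\}$ is traversed at most $2\min\{N_k,N_l\}/L+4$ times. Closing the sequence into a cycle adds at most one crossing. Since $\mathbb E\min\{N_k,N_l\}\le T\min\{\pi_k,\pi_l\}$ and $T>n$,

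$$\lambda\lesssim\frac{\Phi_\pi(A)}L+\frac1n=\frac{\Phi_\pi(A)+x}L.\tag{6}$$

**Step 2: Summation over time scales.** For $r\le n$, let $\bar v_r=r^{-1}\sum_{t=0}^{r-1}v_{S_t}$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\bar v_r|^2=\frac1r\sum_{|h|<r}\Big(1-\frac{|h|}r\Big)R_h\le\Big(\frac{2\Gamma}r\Big)^{1/2}.$$

Put $a_r=\mathbb E[I_0\bar v_r]$, so that $a_1=v_\pi(A)$. Stationarity gives

$$a_r-a_{2r}=\tfrac12\mathbb E\big[(I_0-I_{-r})\bar v_r\big],\qquad\mathbb E(I_0-I_{-r})^2\le\min\{2\pi(A),\,r\lambda\}.$$

Telescope over $r=1,2,4,\dots$ up to the largest power of two not exceeding $n$, and apply the Cauchy–Schwarz inequality to each term. This yields

$$|v_\pi(A)|\lesssim\Gamma^{1/4}\bigg[\sum_{r=1,2,4,\dots}r^{-1/4}\min\{\pi(A),r\lambda\}^{1/2}+n^{-1/4}\pi(A)^{1/2}\bigg].$$

Splitting the sum at $r=\pi(A)/\lambda$ gives two geometric series, each bounded by a constant times $(\pi(A)\lambda)^{1/4}$. The last term obeys the same bound, because $\lambda\ge1/n$. Together with (6), this gives

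$$|v_\pi(A)|^4\lesssim\frac\Gamma L\,\pi(A)\,\big(\Phi_\pi(A)+x\big).\tag{7}$$

**Step 3: Comparison with $\psi$.** Apply (7) to a singleton of mass at least $1/K$. This gives $\Gamma/L\gtrsim1$, that is, $x\lesssim\Gamma/n$. Lemma 2 with $\varepsilon=x$ and (7) now give $B(\pi^x)\lesssim\Gamma/L$. Using $\pi^x$ in (1), we get $\psi(x)\lesssim|v_\pi(\mathcal K)|^2+\Gamma/n$. Hence, for some constant $C_3$,

$$\psi(x)\le C_3\big(|f^*|^2+R_0^2/n\big).\tag{8}$$

**Step 4: Removing lag zero.** Set $C_0=8C_3$. If $L=1$, then $R_0^2\le4$ and (2) give $C_3R_0^2/n\le\psi(x)/2$. The lemma then follows from (8).

If $L\ge2$, every interior entry of $s$ equals one of its two neighbors. Thus $\langle v_{S_0}-v_{S_{-1}},\,v_{S_0}-v_{S_1}\rangle$ vanishes outside an event of probability at most $2/T$, and it never exceeds $8$. Taking expectations gives

$$R_0-2R_1+R_2\le16/T\le\rho^2/2\le R_0/2 .$$

So $R_0\le4R_1-2R_2$, and $R_0^2/n\le20(R_1^2+R_2^2)/n\le20|f^*|^2$. The lemma again follows from (8). ∎

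## Appendix D: Proof of Theorem 2

Consider a window that lies entirely before or entirely after the change. Write $Y[t]=\mu_t+\eta_t$, where $\mu_t$ is the mean. The vectors $\eta_t$ are independent and centered, with $\mathbb E|\eta_t|^2\le n$.

By independence, $\mathbb EF=0$ before the change and $\mathbb EF=f(s)$ afterwards, where $s$ is the trajectory in the window. The minimality of $f^*$ gives $\langle f^*,f(s)\rangle\ge|f^*|^2$. Thus $\mathbb EZ_j=0$ before the change, and $\mathbb EZ_j\ge1$ afterwards.

For a unit vector $(a,w)\in\mathbb R^{\mathcal X}\times\mathbb R^n$, the variable $\langle(a,w),F-\mathbb EF\rangle$ equals

$$\frac1T\sum_t\Big\langle a+\frac1{\sqrt n}\sum_hw_h(\mu_{t+h}+\mu_{t-h}),\ \eta_t\Big\rangle+\frac1{T\sqrt n}\sum_{t,h}w_h\langle\eta_t,\eta_{t+h}\rangle .$$

Since $T>2n$, the pairs $\{t,t+h\}$ are distinct, so all the summands are uncorrelated. The coefficient of $\eta_t$ has norm at most $1+2\sqrt2<4$, and $\mathbb E\langle\eta_t,\eta_{t+h}\rangle^2\le n^2$. The variance is therefore at most $17n/T$.

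Because $D\gtrsim n$, Lemma 1 applies when $C_1$ is large. For a sufficiently large $C_1\ge1$, it gives

$$\operatorname{Var}Z_j\le\frac{17n}{T|f^*|^2}\le\frac1{32}.$$

By Chebyshev's inequality, $\mathbb P(\xi_j=1)\le1/8$ before the change and $\mathbb P(\xi_j=1)\ge7/8$ afterwards. Different windows are independent.

*False alarms.* Without a change, $\mathbb E\,7^{\xi_j}\le1$. Let $M_0=0$ and $M_j=(1+M_{j-1})7^{\xi_j}$. Then $M_j-j$ is a supermartingale, and $M_j\ge7^b$ whenever $W[j]\ge b$. With $J=\tau_A/T$, optional stopping gives $\mathbb E\min\{J,j\}\ge7^b\,\mathbb P(J\le j)$. Letting $j\to\infty$ yields $\mathbb EJ\ge7^b$, which is trivial if $\mathbb P(J=\infty)>0$. Hence $\mathrm{WARL}(\tau_A)\ge7^bT\ge\gamma$.

*Delay.* The first window that is entirely post-change starts within $T$ steps of $\nu$. From that window on, the increments $\xi_j\in\{-1,1\}$ are independent of the pre-change data and have mean at least $3/4$. By optional stopping, their sum reaches $b$ within $4b/3$ windows on average. The algorithm has stopped by then, because $W\ge0$. Therefore $\mathrm{WADD}(\tau_A)\le T(1+4b/3)$. For $\gamma\ge D$, this is at most a constant times $D\log(1+\gamma/D)$. ∎

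## Appendix E: Proof of Theorem 5

For $\kappa\ge0$, the terms $z^{-2\kappa}$ and $xz$ balance at $z=x^{-1/(2\kappa+1)}$. Formula (1) therefore has two consequences.

**(a)** If $|v_\pi(\mathcal K)|\gtrsim B(\pi)^{-\kappa}$ for all $\pi$, then $\theta\le1-1/(2\kappa+1)$.

**(b)** If for every $z\ge1$ some $\pi$ has $B(\pi)\lesssim z$ and $|v_\pi(\mathcal K)|\lesssim z^{-\kappa}$, then $\theta\ge1-1/(2\kappa+1)$.

**Step 1: Upper bound.** Let $m<\infty$, and let $A$ be a component of $G[V_j]$. Tucker's theorem [18] states that there are weights $a_k\ge0$ and a vector $y$ such that

$$\sum_{k\in A}a_kv_k=0,\qquad\langle y,v_k\rangle\ge0,\qquad a_k+\langle y,v_k\rangle>0\quad\text{for all }k\in A .$$

By the definition of $V_{j+1}$, the inner product $\langle y,v_k\rangle$ is positive on $A\setminus V_{j+1}$ and zero on $A\cap V_{j+1}$. Hence, for every $\pi$,

$$\pi(A\setminus V_{j+1})\lesssim|v_\pi(A)|.\tag{9}$$

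Since $m<\infty$, every component loses a vertex in each round. The surviving signatures are orthogonal to $y$, so they span a space of strictly smaller dimension. The initial dimension is at most $|\mathcal X|-1$, and all signatures are nonzero. This gives $m\le|\mathcal X|-2$.

Put $u_j=\pi(\mathcal K\setminus V_j)$ and $B=B(\pi)$. By (9), $u_1\lesssim|v_\pi(\mathcal K)|$. For $1\le j\le m$, each component $A$ of $G[V_j]$ is a proper subset whose outgoing edges end outside $V_j$. Thus $\Phi_\pi(A)\lesssim u_j$ and $|v_\pi(A)|^4\lesssim Bu_j$. Summing (9) over the components gives

$$u_{j+1}\lesssim u_j+(Bu_j)^{1/4}\lesssim(Bu_j)^{1/4}.$$

Starting from $u_{m+1}=1$, we obtain $u_1\gtrsim B^{-(4^m-1)/3}$. Now (a) gives the upper bound in (3).

**Step 2: Lower bound.** The case $m=0$ is trivial. Let $m\ge1$ be any integer with $V_m\ne\emptyset$. For $1\le j\le m$, add up the weight vectors that certify membership in $V_j$. This gives a vector $a^j\ge0$ with support $V_j$ such that $v_{a^j}$ vanishes on every component of $G[V_{j-1}]$. Let $a^0$ be the all-ones vector.

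For $z\ge1$, set

$$\varepsilon_m=1,\qquad\varepsilon_j=\varepsilon_{j+1}^3/z\quad(0\le j<m),\qquad\pi\propto\sum_{j=0}^m\varepsilon_ja^j .$$

The normalizing constant is of order one, and $|v_\pi(\mathcal K)|\lesssim\varepsilon_0=z^{-(3^m-1)/2}$.

Let $A$ be a nonempty proper set, and let $j\le m$ be the largest index for which $A$ cuts an edge of $G[V_j]$. Then $\Phi_\pi(A)\gtrsim\varepsilon_j$. Since $|v_\pi(A)|\lesssim\pi(A)$, the ratio in (1) is at most a constant times $|v_\pi(A)|^3/\varepsilon_j$.

If $j=m$, this quantity is bounded. If $j<m$, then $A$ splits no component of $G[V_i]$ for $i>j$. Hence $v_{a^i}(A)=0$ for $i\ge j+2$, and $|v_\pi(A)|\lesssim\varepsilon_{j+1}$. The ratio is then at most a constant times $\varepsilon_{j+1}^3/\varepsilon_j=z$.

Thus $B(\pi)\lesssim z$, and (b) gives $\theta\ge1-3^{-m}$. If the depth is infinite, this holds for every $m$, so $\theta=1$. ∎

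## Appendix F: Proof of Theorem 6

**1)** Name the vertices by their signatures, and let $A_i$ consist of the first $2i+1$ vertices. In $A_i$, the vertex $e_i$ cannot be cancelled, and all other vertices form opposite pairs. For $i\ge1$, deleting $e_i$ leaves $A_{i-1}$ and the isolated vertex $-e_{i-1}$, which is deleted in the next round. The depth is therefore $m$, and Theorem 5 gives $\theta\ge1-3^{-m}$.

For the reverse inequality, fix $\pi$, and put $\delta=|v_\pi(\mathcal K)|$ and $B=B(\pi)$. Linear independence gives

$$\pi(e_m)\lesssim\delta,\qquad|\pi(e_j)-\pi(-e_j)|\lesssim\delta\quad(j<m).$$

Let $u_j=\delta+\sum_{i\ge j}\pi(e_i)$. Then $u_0\asymp1$ and $u_m\lesssim\delta$.

The neighbors of $-e_j$ are among $e_{j+1}$ and $e_{j+2}$. Taking $A=\{-e_j\}$ in (1) therefore gives $\pi(-e_j)^3\lesssim Bu_{j+1}$. It follows that

$$u_j\lesssim u_{j+1}+\pi(-e_j)\lesssim(Bu_{j+1})^{1/3}.$$

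Iterating yields $\delta\gtrsim B^{-(3^m-1)/2}$. By (a) of Appendix E, $\theta\le1-3^{-m}$.

**2)** In $H_j^\pm$, the center cannot be cancelled, and the other signatures sum to zero. Each round thus deletes exactly the centers of the current components. The depth is $m$, and Theorem 5 gives the upper bound on $\theta$.

Say that a vertex with signature $\pm e_j$ has level $j$. Every edge joins a vertex of level $0$ to a vertex of some level $j\ge1$, and we call $j$ the level of the edge. For $z\ge1$, put

$$\varepsilon_0=1,\qquad\varepsilon_j=\varepsilon_{j-1}^4/z\quad(1\le j\le m).$$

Let $\pi$ give each vertex of level $j$ a mass proportional to $\varepsilon_j$. By induction, the signatures in a copy of $H_j^\pm$, weighted by the $\varepsilon_i$, sum to $\pm\varepsilon_je_j$. In particular, $|v_\pi(\mathcal K)|\lesssim\varepsilon_m=z^{-(4^m-1)/3}$.

Let $A$ be a nonempty proper set, and let $j$ be the smallest level of an edge that it cuts. Then $\Phi_\pi(A)\gtrsim\varepsilon_j$. The path consists of copies of $H_{j-1}^\pm$ separated by vertices of level at least $j$, and $A$ splits none of these copies.

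If $A$ contains a copy, then $\pi(A)\gtrsim1$ and $|v_\pi(A)|\lesssim\varepsilon_{j-1}$. The ratio in (1) is then at most a constant times $\varepsilon_{j-1}^4/\varepsilon_j=z$. If $A$ contains no copy, then $|v_\pi(A)|\lesssim\pi(A)\lesssim\varepsilon_j$, and the ratio is bounded.

Hence $B(\pi)\lesssim z$. By (b) of Appendix E, $\theta\ge1-3/(2\cdot4^m+1)$. ∎
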